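\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
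\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Compressing quantum channels to linear Kraus rank\\ in deterministic polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that replaces any quantum channel from $\A$ to $\B$ by a channel with $O(d/\varepsilon^2)$ Kraus operators, where $d=\max(|\A|,|\B|)$, while changing the output of every state on $\A$ by at most $\varepsilon$ in trace norm. It runs in time polynomial in $d$, in a model with exact real arithmetic and diagonalization. This fully derandomizes the trace-norm compression theorem of Lancien and Winter and removes its logarithmic factor. For fixed $\varepsilon$ and $|\A|\leq|\B|$, the order $d$ is optimal in the worst case. The same compressed channel has error at most $\sqrt{k}\,\varepsilon$ in the presence of a $k$-dimensional reference system. For unital channels and any number $n$ of Kraus operators above a constant multiple of $d$, we also obtain the optimal error $O(1/\sqrt n)$ in $(2{\to}2)$-norm. Approximation in the stronger sense of operator ordering is not covered.
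\end{abstract}

\section{Introduction}

Throughout, $\A$ and $\B$ are finite-dimensional Hilbert spaces and $d=\max(|\A|,|\B|)$ is the larger of their dimensions. We write $\cL(\A)$ for the operators on $\A$, $\cD(\A)$ for the states, and $\|\cdot\|_p$ for the Schatten norms. The operator norm is simply $\|\cdot\|$, and the Euclidean norm of a vector is $|\cdot|$. The letter $C$ denotes universal constants, whose value may change from line to line.

A quantum channel is a completely positive and trace preserving (CPTP) map $\cN:\cL(\A)\to\cL(\B)$. It has a Kraus decomposition
\[ \cN(X)=\sum_{\alpha}K_\alpha XK_\alpha^\dagger,\qquad \sum_\alpha K_\alpha^\dagger K_\alpha=\Id, \]
and its dual is $\cN^*(X)=\sum_\alpha K_\alpha^\dagger XK_\alpha$. The least possible number of terms is the Kraus rank of $\cN$. It equals the rank of the Choi operator of $\cN$, and also the dimension of the smallest environment with which $\cN$ can be implemented by an isometry. A generic channel has Kraus rank $|\A||\B|$.

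Lancien and Winter \cite{LW} showed that far fewer Kraus operators suffice if one only asks that each input state be sent approximately to the right output: order $d\log d$ of them are enough, whatever the channel. Their Kraus operators are random linear combinations of the original ones. They asked whether the logarithm is needed and whether the construction can be derandomized. They also explained why the available techniques for reducing the amount of randomness break down once some outputs are nearly pure.

Here we answer both questions for approximation in trace norm, with a single algorithm. The main difficulty is the derandomization. The probabilistic proof takes a union bound over exponentially many input states, so it provides neither a quantity that an efficient algorithm could track nor a way of checking a candidate. Our result plays for quantum channels the role that the theorem of Batson, Spielman and Srivastava \cite{BSS} plays for graphs, where random sampling with a logarithmic overhead was replaced by a deterministic construction of linear size.

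Section \ref{sec:background} contains definitions and earlier work. The main results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:applications} draws consequences for output entropies, data hiding and circuit synthesis, and Section \ref{sec:discussion} lists what remains open.

\section{Deterministic channel compression: definitions and known facts}
\label{sec:background}

For a Hermiticity-preserving map $\Delta:\cL(\A)\to\cL(\B)$ and an integer $k\geq1$, set
\[ \|\Delta\|_{(k)}=\max_{\varrho\in\cD(\A\otimes\CC^k)}\|\Delta\otimes\cI(\varrho)\|_1,\qquad \|\Delta\|_{2\to2}=\max_{\|X\|_2\leq1}\|\Delta(X)\|_2 . \]
The case $k=1$ is the $(1{\to}1)$-norm used in \cite{LW}, and $k\geq|\A|$ gives the diamond norm.

Our algorithms receive a channel as its Choi operator. Running times count operations on real numbers, with arithmetic, comparisons, square roots, exponentials and diagonalization of Hermitian matrices performed exactly. ``Polynomial time'' means polynomial in $d$, hence in the size of the input. We do not study bit complexity.

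For the fully randomizing channel $\cR(X)=(\tr X)\Id/d$, random constructions with $O(d\log d/\varepsilon^2)$ and then $O(d/\varepsilon^2)$ Kraus operators were given in \cite{HLSW} and \cite{Aubrun}. Ambainis and Smith \cite{AS} derandomized the trace-norm statement using small-bias sets of Pauli operators, and Dickinson and Nayak \cite{DN} brought the size of this construction down to $O(d/\varepsilon^2)$. These explicit constructions use the group structure behind $\cR$, together with the inequality $\|\Delta\|_{(1)}\leq\sqrt{|\B|}\,\|\Delta\|_{2\to2}$.

For an arbitrary channel, the random construction of \cite{LW} achieves $\|\widehat\cN-\cN\|_{(1)}\leq\varepsilon$ with Kraus rank $O(d\log(d/\varepsilon)/\varepsilon^2)$. The logarithm is removed there when all outputs are bounded by $C\Id/|\B|$. Neither ingredient of the explicit constructions carries over to this generality. There is no group to work with, and the natural size of the $(2{\to}2)$-error grows with $\|\cN(\Id)\|$, which can be as large as $|\A|$. A different way of saving ancillas, which allows classical randomness and a probability of failure, is studied in \cite{KK}.

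Our method comes from discrepancy theory. Sparsification by repeated partial colouring is due to Reis and Rothvoss \cite{RR}, and was made deterministic by Lau, Wang and Zhou \cite{LWZ}. Bansal, Jiang and Meka \cite{BJM} obtained matrix partial colourings under a Hilbert--Schmidt condition with polylogarithmic slack. We need such a statement with no slack. To prove it we use a potential modelled on Lehner's formula for the norm of free semicircular sums \cite{Lehner}. The idea of using this formula in a discrepancy walk, with a reserve of variance that is trimmed and spent along the way, is known to us from recent work on the matrix Spencer conjecture \cite{Kathuria} (see also \cite{AkS}). The version we need has time-dependent coefficients and no restriction on the matrix size, and we prove it in full.

\section{Statement of the main results}
\label{sec:results}

\begin{theorem}\label{th:main}
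There is a deterministic polynomial-time algorithm (in the model of Section \ref{sec:background}) which, given a CPTP map $\cN:\cL(\A)\to\cL(\B)$ and an integer $n\geq1000\,d$, returns a CPTP map $\widehat\cN$ with Kraus rank at most $n$ such that $\widehat\cN(\Id)=\cN(\Id)$ and
\begin{equation}\label{eq:main}
\forall\ k\geq1,\quad \|\widehat\cN-\cN\|_{(k)}\leq C\sqrt{\frac{kd}{n}} .
\end{equation}
In particular, for any $0<\varepsilon<1$, Kraus rank $Cd/\varepsilon^2$ suffices to have $\|\widehat\cN(\varrho)-\cN(\varrho)\|_1\leq\varepsilon$ for all $\varrho\in\cD(\A)$.
\end{theorem}

\begin{remark}\label{rem:exact}
The Kraus operators of $\widehat\cN$ lie in the linear span of those of $\cN$. One may also specify up to $n^2/100$ real linear functionals of the channel, and require that they take exactly the same values on $\widehat\cN$ and $\cN$. For instance, a given fixed point of $\cN$ can be preserved.
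\end{remark}

When $k\leq|\A|\leq|\B|$, the order $kd$ given by Equation \eqref{eq:main} for a fixed error cannot be improved in general. Indeed, apply $X\mapsto(\tr X)\Id/|\B|$ to half of a maximally entangled state of Schmidt rank $k$. The result is maximally mixed in dimension $kd$. A channel with Kraus rank $n$ produces a state of rank at most $n$, so error $\varepsilon$ forces $n\geq(1-\varepsilon/2)kd$.

The same channel also approximates $\cN$ spectrally.

\begin{theorem}\label{th:spectral}
The map $\widehat\cN$ of Theorem \ref{th:main} satisfies
\[ \|\widehat\cN-\cN\|_{2\to2}\leq\frac{C\max(1,\|\cN(\Id)\|)}{\sqrt n} . \]
In particular, for $n\geq1000\,d$, every unital channel is within $C/\sqrt n$ in $(2{\to}2)$-norm of a unital channel with Kraus rank at most $n$.
\end{theorem}

For unital channels this is optimal in the whole range $1000\,d\leq n\leq d^2/2$. If $\widehat\cR$ is a channel on $\CC^d$ with Kraus rank at most $n$, its Choi operator $J$ has trace $d$, so $\|J-\Id/d\|_2^2\geq d^2/n-1$. The left-hand side is the sum of the $d^2$ squared singular values of $\widehat\cR-\cR$. Hence $\|\widehat\cR-\cR\|_{2\to2}^2\geq1/n-1/d^2$.

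Let us outline the proof. In each round we replace a part $\sum_{\alpha\leq s}K_\alpha\cdot K_\alpha^\dagger$ of the channel by $\sum_{\alpha,\beta}(\Id+Y)_{\alpha\beta}K_\alpha\cdot K_\beta^\dagger$, where $Y$ is a Hermitian contraction with many eigenvalues equal to $-1$. We build $Y$ in small steps. A discrepancy theorem keeps any prescribed \emph{linear} function of $Y$ small in operator norm, at the price of forbidding a small fraction of the directions at each step. This suffices for Theorem \ref{th:spectral}.

For Theorem \ref{th:main}, the quantity to control is \emph{quadratic} in $Y$. We split it along a dyadic decomposition of time. Each cross term then couples the two halves of an interval, and is linear in the second half once the first is known. Adding these terms by the triangle inequality would cost a constant at every scale, hence a logarithm in total. We avoid this loss as follows. Output directions on which $\cN(\Id)$ is small can be disposed of after few scales. On the remaining directions the channel averages over many inputs, and this lets us keep the cross terms of one scale nearly orthogonal. Their sum then decays geometrically with the scale.

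\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Steering a matrix-valued walk}

Let $\cV$ be a real Euclidean space of dimension $M$, with orthonormal basis $(e_i)$. A \emph{walk of length $L$} is a sequence $\xi_1,\dots,\xi_L\in\cV$ with $|\xi_t|^2\leq M/L$. A \emph{rule of cost $\gamma$} is a deterministic algorithm which, given $\xi_1,\dots,\xi_{t-1}$, returns a subspace of codimension at most $\gamma M$. The walk \emph{obeys} the rule if each $\xi_t$ lies in the corresponding subspace. Rules can be combined by intersecting their subspaces, and their costs then add up.

For linear maps $\cX_1,\dots,\cX_L$ from $\cV$ to complex $N_1\times N_2$ matrices, define $v\geq0$ by
\[ v^2=\frac1L\max\Bigg(\Big\|\sum_{t,i}\cX_t(e_i)\cX_t(e_i)^\dagger\Big\|,\ \Big\|\sum_{t,i}\cX_t(e_i)^\dagger\cX_t(e_i)\Big\|,\ \frac1M\sum_{t,i}\|\cX_t(e_i)\|_2^2\Bigg). \]
We call these three quantities, including the factor $1/L$, the row, column and trace terms. The trace term can be ignored when $\min(N_1,N_2)\leq M$. If all the $\cX_t$ equal one map $\cX$, we write $v=v(\cX)$.

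\begin{theorem}\label{th:walk}
Let $N=N_1+N_2$ and $125/M\leq\gamma\leq1$. Assume that the maps $\cX_1,\dots,\cX_L$ are known in advance, that each occurs at least $L/R$ times in the list, and that $L\geq(2RMN)^{C_1}$, where $C_1$ is a suitable universal constant. Then there is a rule of cost $\gamma$, running in time $\poly(L)$, such that every walk obeying it satisfies
\[ \Big\|\sum_{t=1}^L\cX_t(\xi_t)\Big\|\leq\frac{5000\,v}{\gamma} . \]
\end{theorem}

\begin{proof}
We may assume $v>0$. Replace each $\cX_t$ by its Hermitian dilation $\left(\begin{smallmatrix}0&\cX_t\\ \cX_t^\dagger&0\end{smallmatrix}\right)$, keeping the value of $v$. Set $r=\gamma M/125\geq1$ and $h=\sqrt{R/L}$. Index the canonical basis $(e_m)$ of $\RR^{LM}$ by pairs $m=(t,i)$, and define a linear map $A$ on $\RR^{LM}$ by
\[ A(e_{(t,i)})=\frac1v\sqrt{\frac r{ML}}\,\cX_t(e_i). \]
Then
\begin{equation}\label{eq:A}
\sum_mA(e_m)^2\leq\Id,\qquad\sum_m\|A(e_m)\|_2^2\leq2r,\qquad\|A(e_m)\|\leq h .
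\end{equation}
Let $\hat\xi_t\in\RR^{LM}$ be the vector $\sqrt{L/M}\,\xi_t$ placed in the $t$-th block of coordinates, so that $|\hat\xi_t|\leq1$. We follow a matrix $X$ which starts at $0$ and is increased at step $t$ by
\[ D=\frac{\sqrt r}4A(\hat\xi_t)=\frac r{4Mv}\cX_t(\xi_t). \]
It suffices to keep $\|X\|\leq10$.

\smallskip
\emph{The potential.} During step $t$, let $c_{(t',i)}$ equal $1$ if $t'<t$ and $2$ otherwise. The rule maintains a positive definite matrix $U$ and vectors $g_m\in\RR^{LM}$. Put
\[ G=U^{-1},\qquad\eta(W)=\sum_mc_mA(g_m)WA(g_m),\qquad H=X+U+\eta(G), \]
\[ \Phi=\frac1N\log\tr e^{NH}+\frac1r\tr[G\eta(G)]+\frac1N\tr G+\frac1r\sum_mc_m|g_m-e_m|^2 . \]
The first term lies between $\lambda_{\max}(H)$ and $\lambda_{\max}(H)+1$. We start from $U=\Id$ and $g_m=e_m$, where $\Phi\leq4+4+1=9$ by Equation \eqref{eq:A}. We will show that each step increases $\Phi$ by at most $1/L$. The spectrum of $X$ is symmetric about $0$, so $\Phi\leq10$ implies
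\begin{equation}\label{eq:apriori}
\|X\|\leq10,\qquad\frac{\Id}{20}\leq G\leq10N\,\Id,\qquad\eta(\Id)\leq20\,\eta(G)\leq400\,\Id .
\end{equation}
The first of these bounds is the conclusion we want.

\smallskip
\emph{Reaching an almost stationary point.} At the start of each step, the rule runs gradient descent in $(U,(g_m))$ until the gradient has Euclidean norm at most $L^{-2}$. By Equation \eqref{eq:apriori} and the bound $|g_m-e_m|^2\leq10r$, the first and second derivatives of $\Phi$ are bounded by $\poly(L)$ within distance $1/\poly(L)$ of the set $\{\Phi\leq10\}$. Each iteration with a suitable fixed step size therefore lowers $\Phi$ by at least $1/\poly(L)$. As $\Phi\geq0$, the descent takes polynomial time.

At the point reached, define
\[ \rho=\frac{e^{NH}}{\tr e^{NH}},\qquad\|W\|_*^2=\tr\Big[\Big(\rho+\frac Gr\Big)WGW\Big],\qquad\Gamma(u)=\|A(u)\|_*^2 . \]
Here $\|\cdot\|_*$ is a Euclidean norm on Hermitian matrices, equivalent to the operator norm up to factors $\poly(M,N)$. We identify quadratic forms with symmetric matrices, and set $P=(\Id+r\Gamma)^{-1}$ and $\widetilde\Gamma=\Gamma P$. The gradient of $\Phi$ is given by
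\begin{equation}\label{eq:grad}
\nabla_U\Phi=\rho-G\Big(\eta(\rho)+\frac2r\eta(G)+\frac{\Id}N\Big)G,\qquad\nabla_{g_m}\Phi=\frac{2c_m}r(\Id+r\Gamma)(g_m-Pe_m).
\end{equation}
Moreover,
\begin{equation}\label{eq:release}
\frac{\partial\Phi}{\partial c_m}=\Gamma(g_m)+\frac1r|g_m-e_m|^2\geq\widetilde\Gamma(e_m),
\end{equation}
because the right-hand side is the minimum over $g$ of $\Gamma(g)+|g-e_m|^2/r$. The first term of $\Phi$ is at least $\tr(\rho H)$, so $\sum_mc_m\,\partial\Phi/\partial c_m\leq\Phi-\tr(\rho X)\leq20$. Consequently,
\begin{equation}\label{eq:budget}
\tr\widetilde\Gamma\leq20\qquad\text{and}\qquad\sum_mc_m\Gamma(g_m)\leq20 .
\end{equation}

\smallskip
\emph{The map $\cS(W)=\eta(GWG)$ has few large singular values.} Define
\[ B_m=\sqrt{c_m}\,G^{1/2}A(g_m)G^{1/2},\qquad B_m'=\sqrt{c_m}\,(\rho+G/r)^{1/2}A(g_m)G^{1/2}. \]
We have $P\Gamma P\leq\Id/(4r)$, and Equation \eqref{eq:grad} gives $\sum_m\Gamma(g_m-Pe_m)\leq r/(4L^4)$. So for any unit vector $u\in\RR^{LM}$,
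\[ \Big\|\sum_mu_mB_m\Big\|_2\leq\sqrt r\,\Gamma\Big(\sum_mu_m\sqrt{c_m}\,g_m\Big)^{1/2}\leq\sqrt{2r}\Big(\frac1{2\sqrt r}+\frac{\sqrt r}{2L^2}\Big)\leq1 . \]
Thus the Gram matrix of the $B_m$ is at most $\Id$. With $W'=G^{1/2}WG^{1/2}$, we have $\|\cS(W)\|_*=\|\sum_mB'_mW'B_m\|_2$. Summing the square of this expression as $W'$ runs through a Hilbert--Schmidt orthonormal basis gives
\[ \sum_{m,m'}\tr(B_m'^{\,\dagger}B'_{m'})\tr(B_mB_{m'})\leq\sum_m\|B'_m\|_2^2=\sum_mc_m\Gamma(g_m)\leq20 . \]
Since $\|W'\|_2^2\leq r\|W\|_*^2$, the squared singular values of $\cS$ for the norm $\|\cdot\|_*$ sum to at most $20r$. Hence there is a subspace $\mathcal W$ of Hermitian matrices, of codimension at most $80r$, on which $\|\cS(W)\|_*\leq\|W\|_*/2$. Its image $(\cI-\cS)\mathcal W$ has the same codimension.

\smallskip
\emph{The rule.} Set $\tau=\sum_i\widetilde\Gamma(e_{(t,i)})$. We impose four linear conditions on $\xi_t$.
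\begin{enumerate}
\item $D\in(\cI-\cS)\mathcal W$. This costs at most $80r$ dimensions.
\item $\hat\xi_t$ is orthogonal to the eigenvectors of $\Gamma$ with eigenvalue above $1/r$. There are at most $40r$ of them by Equation \eqref{eq:budget}. It follows that $\Gamma(\hat\xi_t)\leq2\widetilde\Gamma(\hat\xi_t)$.
\item $\xi_t$ is orthogonal to the eigenvectors, with eigenvalue above $\tau/r$, of the $t$-th diagonal block of $\widetilde\Gamma$. There are at most $r$ of them. It follows that $\widetilde\Gamma(\hat\xi_t)\leq\tau/r$.
\item $\tr(\rho D)=0$.
\end{enumerate}
The total codimension is at most $122r\leq\gamma M$. Conditions 2 and 3 give $\|D\|_*^2\leq\tau/8$. By condition 1, $D=W-\cS(W)$ for some $W$ with
\[ \|W\|_*^2\leq4\|D\|_*^2\leq\tau/2 . \]

\smallskip
\emph{The update.} Replace $X$ by $X+D$ and $U$ by $U-W$, lower the weights $c_{(t,i)}$ from $2$ to $1$, and leave the $g_m$ unchanged. The matrices $D$ and $W$ have norm at most $\poly(M,N)h$. So does each $A(g_m)$, since $\Gamma(g_m)^{1/2}\leq\Gamma(e_m)^{1/2}+\sqrt r/L^2$. Lowering the weights therefore changes the map $\eta$ by at most $\poly(M,N)h^2$. In view of Equation \eqref{eq:apriori}, we may expand $\Phi$ to second order in $(D,W)$ and to first order in the weights, with a remainder of at most $\poly(M,N)h^3$. We may also treat $\nabla_U\Phi$ as zero, with a further error of at most $\poly(M,N)L^{-2}$.

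By Equation \eqref{eq:release}, lowering the weights contributes at most $-\tau$. The first and second order variations of $G$ are $G_1=GWG$ and $G_2=GWGWG$. The first order variation of $H$ is $D-W+\eta(G_1)$, which vanishes by the choice of $W$. By Equation \eqref{eq:grad}, the first order variation of $\Phi$ is then
\[ \frac2r\tr[G_1\eta(G)]+\frac1N\tr G_1=\tr(\rho W)-\tr[\rho\,\eta(G_1)]=\tr(\rho D)=0 . \]
Its second order variation is
\[ \tr\Big[G_2\Big(\eta(\rho)+\frac2r\eta(G)+\frac{\Id}N\Big)\Big]+\frac1r\tr[G_1\eta(G_1)] . \]
By Equation \eqref{eq:grad} again, the first term equals $\tr(\rho WGW)$. The second is at most half of the first, because
\[ \tr[G_1\eta(G_1)]=\sum_m\tr(W'B_mW'B_m)\leq\sum_m\tr(W'^2B_m^2)=\tr[G_2\eta(G)] . \]
So the second order variation is at most $\frac32\|W\|_*^2\leq\frac34\tau$, which is absorbed by the gain $-\tau$. Altogether $\Phi$ increases by at most $\poly(M,N)(h^3+L^{-2})$. This is below $1/L$ when $C_1$ is large enough.
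\end{proof}

\subsection{Controlling the perturbation of a channel}

In this subsection we fix $s\geq250\,d$ nonzero operators $K_1,\dots,K_s:\A\to\B$, pairwise orthogonal for the Hilbert--Schmidt inner product, such that
\begin{equation}\label{eq:hyp}
\sum_\alpha K_\alpha^\dagger K_\alpha\leq\Id\qquad\text{and}\qquad\forall\ \alpha,\ \|K_\alpha\|_2\leq1 .
\end{equation}
Let $\cV$ be the space of Hermitian $s\times s$ matrices, so that $M=s^2\leq d^4$. For $u\in\cV$ set
\[ \Delta_u(X)=\sum_{\alpha,\beta}u_{\alpha\beta}K_\alpha XK_\beta^\dagger,\qquad\cM=\Delta_{\Id} . \]

\begin{proposition}\label{prop:round}
There are a length $L\geq2s$, polynomial in $d$, and a polynomial-time rule of cost $1/10$, such that the endpoint $y=\xi_1+\dots+\xi_L$ of every walk obeying the rule satisfies
\[ \forall\ k\geq1,\ \|\Delta_y\|_{(k)}\leq C\sqrt{kd},\qquad\text{and}\qquad\|\Delta_y\|_{2\to2}\leq C\max(1,\|\cM(\Id)\|). \]
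\end{proposition}

We first replace the trace norm by a Euclidean norm adapted to $\cM$. Diagonalize
\[ \lambda=\Id+\cM(\Id)=\sum_p\lambda_p\proj p, \]
and note that $1\leq\lambda_p\leq d+1$ and $\tr\lambda\leq2d$. Define
\[ w_{pq}=\frac1{\lambda_p+\lambda_q},\qquad\|X\|_\lambda^2=\sum_{p,q}w_{pq}|\bra qX\ket p|^2,\qquad Q(y)=\max_{|x|=1}\|\Delta_y(\proj x)\|_\lambda^2 . \]
The next lemma rests on the usual comparison between the trace distance and a quantum $\chi^2$-divergence \cite{TKRWV}.

\begin{lemma}\label{lem:chi}
For all $y\in\cV$ and $k\geq1$, $\|\Delta_y\|_{(k)}^2\leq16\,kd\,Q(y)$.
\end{lemma}

\begin{proof}
Any unitary $V$ satisfies $\sum_{p,q}(\lambda_p+\lambda_q)|V_{pq}|^2=2\tr\lambda$. The Cauchy--Schwarz inequality thus gives $\|X\|_1^2\leq2(\tr\lambda)\|X\|_\lambda^2$, and the same holds with $\lambda\otimes\Id_k$ in place of $\lambda$. By polarization, $\|\Delta_y(\ketbra x{x'})\|_\lambda^2\leq4Q(y)$ for all unit vectors $x,x'$. So if a pure state $\psi$ on $\A\otimes\CC^k$ has Schmidt weights $\pi_i$ and Schmidt vectors $x_i\in\A$, then
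\[ \|\Delta_y\otimes\cI(\psi)\|_1^2\leq4kd\sum_{i,i'}\pi_i\pi_{i'}\|\Delta_y(\ketbra{x_i}{x_{i'}})\|_\lambda^2\leq16\,kd\,Q(y). \]
Mixed states follow by convexity.
\end{proof}

We next decompose $Q$. Define operators on $\A$ by
\[ H_{pq}(u)=\sum_{\alpha,\beta}u_{\alpha\beta}K_\beta^\dagger\ketbra pqK_\alpha, \]
so that $\tr(H_{pq}(u)X)=\bra q\Delta_u(X)\ket p$ and $H_{pq}(u)^\dagger=H_{qp}(u)$. An orthonormal basis of $\cV$ is also an orthonormal basis of the complex $s\times s$ matrices. The sums over $(e_i)$ that define $v$ can therefore be computed on matrix units. In particular,
\begin{equation}\label{eq:cov}
\sum_iH_{pq}(e_i)H_{p'q'}(e_i)^\dagger=\delta_{qq'}(\lambda_q-1)\,\cM^*(\ketbra p{p'}).
\end{equation}
Taking the trace gives the first statement below, and Equation \eqref{eq:hyp} gives the second:
\begin{equation}\label{eq:cov2}
\sum_i\tr\big[H_{pq}(e_i)H_{p'q'}(e_i)^\dagger\big]=\delta_{pp'}\delta_{qq'}(\lambda_p-1)(\lambda_q-1),\qquad\sum_i\|\Delta_{e_i}(X)\|_2^2\leq\|X\|_2^2 .
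\end{equation}

Give each pair $(p,q)$ the \emph{level} $\ell(p,q)=\lfloor\log_2\min(\lambda_p,\lambda_q)\rfloor$, which is at most $\ell_*=\lfloor\log_2(d+1)\rfloor$. Let $L$ be a multiple of $4^{\ell_*}$. For $0\leq j\leq2\ell_*$, let $\mathcal P_j$ be the partition of $\{1,\dots,L\}$ into $2^j$ intervals of equal length. For an interval $I$, write $y_I=\sum_{t\in I}\xi_t$, and let $I^-$ and $I^+$ be its first and second halves.

For $0\leq j<2\ell_*$, let $\B_j$ be the set of indices $p$ with $\lambda_p\geq2^{\lfloor j/2\rfloor+1}$. Thus $p,q\in\B_j$ if and only if $j<2\ell(p,q)$. Define a Hermitian operator on $\A\otimes\A$ by
\[ T_j(u,u')=\sum_{p,q\in\B_j}w_{pq}\,H_{pq}(u)\otimes H_{qp}(u'). \]
Arranging a square as such an operator is a familiar device for bounding tensors of odd order, see e.g.\ \cite{BM}. Now expand $|\bra xH_{pq}(y)\ket x|^2$ by repeatedly writing $y_I=y_{I^-}+y_{I^+}$, stopping at depth $2\ell(p,q)$. After summation over $p,q$, the cross terms produced by $I\in\mathcal P_j$ equal $2\bra{x\otimes x}T_j(y_{I^-},y_{I^+})\ket{x\otimes x}$. Therefore
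\begin{equation}\label{eq:split}
Q(y)\leq\sum_{\ell=0}^{\ell_*}\mathsf D_\ell+\sum_{j=0}^{2\ell_*-1}\mathsf C_j,
\end{equation}
where
\[ \mathsf D_\ell=\max_{|x|=1}\sum_{I\in\mathcal P_{2\ell}}\ \sum_{\ell(p,q)=\ell}w_{pq}|\bra xH_{pq}(y_I)\ket x|^2,\qquad\mathsf C_j=2\Big\|\sum_{I\in\mathcal P_j}T_j(y_{I^-},y_{I^+})\Big\| . \]

Set $\gamma_j=1/(100(j+1)^2)$ and $\kappa_j=5000/\gamma_j$. Every index $j$ or $\ell$ in Equation \eqref{eq:split} is less than $2d$, so the condition $\gamma_jM\geq125$ holds. We will apply Theorem \ref{th:walk} to matrices of size $\poly(d)$, with $R\leq4^{\ell_*}$, on intervals of length at least $L/4^{\ell_*}$. A single $L=\poly(d)$ meets all the resulting length requirements, and we fix it.

\begin{lemma}\label{lem:diag}
There is a polynomial-time rule of cost $\gamma_\ell$ which ensures $\mathsf D_\ell\leq2\kappa_\ell^2\,2^{-\ell}$.
\end{lemma}

\begin{proof}
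Let $\cX_t(u)$ be the following linear map from $(\cL(\A),\|\cdot\|_2)$ to vectors indexed by the triples $(I,p,q)$ with $I\in\mathcal P_{2\ell}$ and $\ell(p,q)=\ell$. The $(I,p,q)$ coordinate of the image of $X$ is $\sqrt{w_{pq}}\tr(H_{pq}(u)X)$ if $t\in I$, and $0$ otherwise. Then $\mathsf D_\ell\leq\|\sum_t\cX_t(\xi_t)\|^2$.

By Equation \eqref{eq:cov2}, the row term is the norm of a diagonal matrix with entries
\[ 4^{-\ell}w_{pq}(\lambda_p-1)(\lambda_q-1)\leq4^{-\ell}\min(\lambda_p,\lambda_q)\leq2^{1-\ell}, \]
and the column term is at most $\max_{\ell(p,q)=\ell}w_{pq}\leq2^{-\ell}$. There are $|\A|^2\leq M$ columns, so $v^2\leq2^{1-\ell}$. We conclude by Theorem \ref{th:walk} with $R=4^\ell$.
\end{proof}

To treat $\mathsf C_j$, fix $j$, set $\delta=2^{-j/2}$, and let $\Pi=\sum_{p\in\B_j}\proj p$. From now on $K_\alpha$ also denotes $\Id_\A\otimes K_\alpha$. Define operators from $\A\otimes\A$ to $\A\otimes\B$ by $F_\alpha=\Id_\A\otimes\Pi\lambda^{-1/2}K_\alpha$. They satisfy
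\begin{equation}\label{eq:F}
\sum_\alpha F_\alpha F_\alpha^\dagger\leq\Id,\qquad\sum_\alpha F_\alpha^\dagger F_\alpha\leq\delta\,\Id .
\end{equation}
For $W\in\cL(\A\otimes\A)$ and $u\in\cV$, set
\begin{gather*}
\cE(W)=\sum_\mu F_\mu WF_\mu^\dagger,\qquad\Theta(W)=\sum_{\mu,\nu=1}^s\ketbra\nu\mu\otimes F_\mu WF_\nu^\dagger,\\
Z(u)=\sum_{p,q\in\B_j}w_{pq}\sqrt{\lambda_q}\,H_{pq}(u)\otimes\ketbra qp .
\end{gather*}
Note that $\Theta$ preserves Hermiticity. The gain at fine scales comes from the factors $\delta$ in the following estimates.

\begin{lemma}\label{lem:var}
We have $v(Z)\leq1$. Fix $u\in\cV$ and a Hermitian $X\in\cL(\A\otimes\A)$, and write $T=T_j(u,\cdot)$ and $\zeta=\|Z(u)\|$. Then
\begin{enumerate}
\item[(a)] $v(T)\leq\zeta$,
\item[(b)] $v(XTX)\leq\zeta\,\|X\|\,\|\cE(X^2)\|^{1/2}$,
\item[(c)] $v(\cE(XT))\leq\zeta\max(\delta\|X\|,\|\Theta(X)\|)$,
\item[(d)] $v(\Theta(T))\leq\delta\zeta$.
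\end{enumerate}
Here $XTX$ stands for the linear map $u'\mapsto XT(u')X$, and similarly in (c) and (d).
\end{lemma}

\begin{proof}
All these maps except the one in (d) take values of size at most $d^2\leq M$, so their trace terms can be ignored. By Equation \eqref{eq:cov},
\begin{align*}
\sum_iZ(e_i)Z(e_i)^\dagger&=\sum_{p,q\in\B_j}w_{pq}^2\lambda_q(\lambda_q-1)\,\cM^*(\proj p)\otimes\proj q,\\
\sum_iZ(e_i)^\dagger Z(e_i)&=\sum_{p,q\in\B_j}w_{pq}^2\lambda_q(\lambda_p-1)\,\cM^*(\proj q)\otimes\proj p .
\end{align*}
The scalar coefficients are at most $1$ and $\cM^*(\Id)\leq\Id$, so $v(Z)\leq1$.

From the definitions, $T(u')=\sum_{\alpha,\beta}u'_{\alpha\beta}T_{\alpha\beta}$ with
\[ T_{\alpha\beta}=F_\beta^\dagger Z(u)K_\alpha . \]
Since $T$ takes Hermitian values, $T_{\alpha\beta}^\dagger=T_{\beta\alpha}$. For $W\geq0$,
\[ \sum_{\alpha,\beta}T_{\alpha\beta}^\dagger WT_{\alpha\beta}=\sum_\alpha K_\alpha^\dagger Z(u)^\dagger\cE(W)Z(u)K_\alpha\leq\zeta^2\|\cE(W)\|\,\Id . \]
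Taking $W=\Id$ proves (a), and taking $W=X^2$ proves (b).

We claim next that $\|\Theta(\Id)\|\leq\delta$. Let $f_\mu=\Pi\lambda^{-1/2}K_\mu:\A\to\B$. Up to a tensor factor $\Id_\A$, the operator $\Theta(\Id)$ is a partial transpose of
\[ \Omega=\sum_{\mu,\nu}\ketbra\mu\nu\otimes f_\mu f_\nu^\dagger\geq0 . \]
The two partial transposes of $\Omega$ have the same norm. The maps $W\mapsto(\tr W)\Id\pm W^{\mathsf T}$ on $\cL(\B)$ are completely positive, so this norm is at most $\|\tr_\B\Omega\|$. Finally, $\tr_\B\Omega$ is the Gram matrix of the $f_\mu$. By orthogonality of the $K_\mu$ and Equation \eqref{eq:hyp}, $\|\sum_\mu z_\mu f_\mu\|_2^2\leq\delta|z|^2$ for all $z\in\CC^s$. This proves the claim.

The $\nu$-th component of $\Theta(W)$ applied to a vector $(z_\mu)$ is $\sum_\mu F_\mu WF_\nu^\dagger z_\mu$. Use this with $z_\mu=Z(u)K_\alpha\phi_\mu$ and sum over $\alpha$. We get, for all vectors $\phi_1,\dots,\phi_s\in\A\otimes\A$,
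\begin{equation}\label{eq:cross}
\sum_{\alpha,\beta}\Big|\sum_\mu F_\mu WT_{\alpha\beta}\phi_\mu\Big|^2\leq\zeta^2\|\Theta(W)\|^2\sum_\mu|\phi_\mu|^2 .
\end{equation}

Let $z\in\A\otimes\B$ be a unit vector. Equation \eqref{eq:cross} with $W=X$ and $\phi_\mu=F_\mu^\dagger z$ bounds the column term in (c) by $\zeta^2\|\Theta(X)\|^2$. With $W=\Id$ and $\phi_\mu=XF_\mu^\dagger z$, it bounds the row term by $\zeta^2\delta^2\|X\|^2$. This proves (c).

For (d), let $(z_\mu)$ be a unit vector of $\CC^s\otimes\A\otimes\B$. Apply Equation \eqref{eq:cross} with $W=\Id$ and $\phi_\mu=F_\nu^\dagger z_\mu$, and sum over $\nu$. This bounds the column term, which equals the row term, by $\delta^2\zeta^2$. For the trace term, Equation \eqref{eq:F} gives $\|\Theta(W)\|_2\leq\delta\|W\|_2$. So by (a),
\[ \sum_{\alpha,\beta}\|\Theta(T_{\alpha\beta})\|_2^2\leq\delta^2\zeta^2|\A|^2\leq\delta^2\zeta^2M . \qedhere \]
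\end{proof}

The last ingredient says that two Hermitian matrices $X,X'$ add almost like orthogonal vectors when $XX'X$ is small.

\begin{lemma}\label{lem:add}
If $X,X'$ are Hermitian, $\theta\geq0$ and $\|XX'X\|\leq\theta\|X\|$, then
\[ \|X+X'\|^2\leq\|X\|^2+2\theta+6\|X'\|^2 . \]
\end{lemma}

\begin{proof}
Let $\nu=\|X+X'\|$. We may assume $\nu>\max(\|X\|,\|X'\|)$. Changing both signs if needed, we may also assume $(X+X')z=\nu z$ for some unit vector $z$. Then $Xz=(\nu-X')z$, so
\[ \bra zXX'X\ket z=\nu^2\bra zX'\ket z-2\nu\bra zX'^2\ket z+\bra zX'^3\ket z . \]
Hence $\nu\bra zX'\ket z\leq\theta+3\|X'\|^2$. Since $\bra zX'\ket z\geq\nu-\|X\|$ and $\nu^2-\|X\|^2\leq2\nu(\nu-\|X\|)$, the result follows.
\end{proof}

\begin{lemma}\label{lem:cross}
There is a polynomial-time rule of cost $4\gamma_j$ which ensures $\mathsf C_j\leq4\kappa_j^2\,2^{-j/8}$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_j$ and $J=2^j$. For $I\in\mathcal P_j$, set $u=\sqrt{2J}\,y_{I^-}$, $u'=\sqrt{2J}\,y_{I^+}$ and $X_I=T_j(u,u')$. Then $\mathsf C_j=\|\sum_IX_I\|/J$. On each half of $I$, the steps multiplied by $\sqrt{2J}$ form a walk of length $L/(2J)$. We apply Theorem \ref{th:walk} afresh on each half, always with cost $\gamma_j$.

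On $I^-$ we apply it to $Z$, which gives $\|Z(u)\|\leq\kappa$. When $I^+$ begins, both $u$ and the sum $X$ of the $X_{I'}$ over earlier intervals $I'$ are known. So on $I^+$ we can apply the theorem to the four maps of Lemma \ref{lem:var} at once.

Parts (a) and (d) give $\|X_I\|\leq\kappa^2$ and $\|\Theta(X_I)\|\leq\delta\kappa^2$. At all times, therefore,
\[ \|X\|\leq J\kappa^2\qquad\text{and}\qquad\|\Theta(X)\|\leq\delta J\kappa^2 . \]
Part (c) then gives $\|\cE(XX_I)\|\leq\delta J\kappa^4$. So adding $X_I$ to $X$ increases $\|\cE(X^2)\|$ by at most $(2\delta J+1)\kappa^4$. As $\delta J\geq1$, we have $\|\cE(X^2)\|\leq3\delta J^2\kappa^4$ at all times.

Part (b) now gives $\|XX_IX\|\leq2\sqrt\delta\,J\kappa^4\|X\|$. By Lemma \ref{lem:add}, adding $X_I$ increases $\|X\|^2$ by at most $(4\sqrt\delta\,J+6)\kappa^4\leq10\sqrt\delta\,J\kappa^4$. After $J$ intervals we obtain $\mathsf C_j^2\leq10\sqrt\delta\,\kappa^4$, as required.
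\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
Combine the rules of Lemmas \ref{lem:diag} and \ref{lem:cross}, for all $\ell$ and $j$. Since $\kappa_j=C(j+1)^2$, both sums in Equation \eqref{eq:split} are bounded by convergent series, and $Q(y)\leq C$. Lemma \ref{lem:chi} then gives the first estimate.

For the second, view $\Delta_u$ as a $|\B|^2\times|\A|^2$ matrix. By Equation \eqref{eq:cov2}, the map $u\mapsto\Delta_u$ has $v\leq\max(1,\|\cM(\Id)\|)$. We add the rule of Theorem \ref{th:walk} for this map, with cost $1/100$. The total cost is at most $(5\pi^2/6+1)/100<1/10$.
\end{proof}

\subsection{Reducing the Kraus rank}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:spectral}]
We proceed in rounds, starting from $\cN$ and stopping when the Kraus rank is at most $n$. Each round preserves the image of $\Id$ and the functionals of Remark \ref{rem:exact}.

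Suppose that the current channel $\cN'$ has Kraus rank $r>n$. Diagonalizing its Choi operator gives $r$ pairwise orthogonal Kraus operators, whose squared Hilbert--Schmidt norms sum to $|\A|$. Let $K_1,\dots,K_s$ be the $s=\lfloor r/2\rfloor\geq r/3$ smallest ones. Each has $\|K_\alpha\|_2^2\leq|\A|/(r-s)\leq1$, and $s\geq250\,d$. So Proposition \ref{prop:round} applies, with $\cM(\Id)\leq\cN'(\Id)=\cN(\Id)$.

We construct a walk obeying its rule. Let $y$ be the current position and $Y=2y/\sqrt s$. We maintain $\|Y\|\leq1$. Let $\mathrm F\subset\CC^s$ be the span of the eigenvectors of $Y$ with eigenvalue $\pm1$. If $|\mathrm F|\geq s/4$, we take the zero step. Otherwise we find, by linear algebra, a nonzero $\xi\in\cV$ such that
\begin{itemize}
\item $\xi$ is supported on $\mathrm F^\perp$,
\item $\xi$ lies in the subspace given by the rule and is orthogonal to $y$,
\item $\Delta_\xi^*(\Id)=0$, $\Delta_\xi(\Id)=0$, and the specified functionals vanish on $\Delta_\xi$.
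\end{itemize}
Such a $\xi$ exists. The first condition leaves more than $9M/16$ dimensions, while the others remove at most $M/10+1+2d^2+n^2/100<M/4$. We scale $\xi$ to norm $\sqrt{M/L}$. If this step would violate $\|Y\|\leq1$, we shorten it to the longest admissible one.

A shortened step enlarges $\mathrm F$, so there are at most $s$ of them. If $|\mathrm F|$ stayed below $s/4$ throughout, there would be at least $L-s\geq L/2$ steps of full length. Each step is orthogonal to the current position, so we would get $\|Y\|_2^2\geq(4/s)(M/2)=2s$, contradicting $\|Y\|\leq1$. Hence $|\mathrm F|\geq s/4$ at the end. Replacing $Y$ by $-Y$ if needed, at least $s/8$ eigenvalues of $Y$ equal $-1$.

The new map is $\cN''=\cN'+\Delta_Y$, in which $\Delta_{\Id+Y}$ takes the place of $\Delta_{\Id}$. Since $\Id+Y\geq0$, it is completely positive, with Kraus rank at most $r-s/8\leq23r/24$. It is trace preserving because $\Delta_Y^*(\Id)=0$. By Proposition \ref{prop:round},
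\[ \|\cN''-\cN'\|_{(k)}\leq C\sqrt{\frac{kd}r},\qquad\|\cN''-\cN'\|_{2\to2}\leq\frac{C\max(1,\|\cN(\Id)\|)}{\sqrt r} . \]
The successive values of $r$ decrease geometrically and all exceed $n$. So there are $O(\log d)$ rounds, and the sum of the $r^{-1/2}$ is at most $Cn^{-1/2}$. The triangle inequality now yields both theorems, and Remark \ref{rem:exact} holds by construction.
\end{proof}

\section{Consequences and applications}
\label{sec:applications}

\subsection{Output entropies and Schatten norms}

\begin{corollary}
Let $0<\varepsilon<1$ and let $\cN:\cL(\A)\to\cL(\B)$ be a CPTP map. The following can be computed in deterministic polynomial time.
\begin{enumerate}
\item A CPTP map $\widehat\cN$ with Kraus rank at most $Cd\log^2(2d/\varepsilon)/\varepsilon^2$ such that, for all $\varrho\in\cD(\A)$, the von Neumann entropies of $\widehat\cN(\varrho)$ and $\cN(\varrho)$ differ by at most $\varepsilon$.
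\item If $\cN$ is unital, a unital CPTP map $\widehat\cN$ with Kraus rank at most $Cd/\varepsilon^2$ such that $\|\widehat\cN(\varrho)-\cN(\varrho)\|_p\leq\varepsilon\|\cN(\varrho)\|_p$ for all $\varrho\in\cD(\A)$ and $1\leq p\leq2$.
\end{enumerate}
\end{corollary}

\begin{proof}
If two states on $\B$ are at distance at most $2t\leq1$ in trace norm, their entropies differ by at most $t\log|\B|+h_2(t)$, where $h_2$ is the binary entropy \cite{Audenaert}. The first claim follows from Theorem \ref{th:main} with $t$ a small multiple of $\varepsilon/\log(2d/\varepsilon)$. For the second, Theorem \ref{th:spectral} gives $\|\widehat\cN(\varrho)-\cN(\varrho)\|_p\leq Cd^{1/p-1/2}/\sqrt n$, while $\|\cN(\varrho)\|_p\geq d^{1/p-1}$.
\end{proof}

\subsection{Data hiding with states of low rank}

It is shown in \cite{LW} that any very mixed bipartite state has a random partner of low rank from which one-way local measurements can hardly distinguish it. We can now compute such a partner for every state, and keep both marginals unchanged. Below, $\|\cdot\|_{\mathbf{LOCC}^\to}$ is the distinguishability norm for protocols that measure $\A$ and then measure $\B$ depending on the outcome.

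\begin{theorem}
Given $\tau\in\cD(\A\otimes\B)$ and $n\geq1000\,d$, one can compute in deterministic polynomial time a state $\hat\tau$ of rank at most $n$, with the same two marginals as $\tau$, such that
\[ \|\tau-\hat\tau\|_{\mathbf{LOCC}^\to}\leq C\sqrt{d/n}\qquad\text{and}\qquad\|\tau-\hat\tau\|_1\geq2(1-n\|\tau\|). \]
\end{theorem}

\begin{proof}
Restrict $\A$ to the support of $\tau_\A$. Then $\tau=\cI\otimes\cN(\psi)$, where $\psi$ purifies $\tau_\A$ on a copy $\A'$ of $\A$, and $\cN$ is the channel with Choi operator $(\tau_\A^{-1/2}\otimes\Id)\tau(\tau_\A^{-1/2}\otimes\Id)$. Apply Theorem \ref{th:main} with the $|\B|^2$ constraints $\widehat\cN(\psi_{\A'})=\cN(\psi_{\A'})$, and set $\hat\tau=\cI\otimes\widehat\cN(\psi)$. This state has the required rank and marginals.

Each outcome of a measurement on $\A$ leaves $\A'$ in some state $\varrho$. The two corresponding states of $\B$ are $\cN(\varrho)$ and $\widehat\cN(\varrho)$, which gives the first inequality. The second holds because $\tau$ has weight at most $n\|\tau\|$ on the support of $\hat\tau$.
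\end{proof}

\subsection{Circuits for arbitrary channels}

An isometry from $m$ to $m'\geq m$ qubits can be decomposed explicitly into $O(2^{m+m'})$ CNOT and single-qubit gates \cite{ICKHC}. Apply this to the Stinespring isometry of $\widehat\cN$. Every $m$-qubit channel can then be compiled deterministically, up to error $\varepsilon$ in $(1{\to}1)$-norm, into a circuit with $O(8^m/\varepsilon^2)$ gates and $m+2\log_2(1/\varepsilon)+O(1)$ ancillas, which are discarded at the end. By comparison, implementing a generic $m$-qubit channel exactly in this way takes $\Omega(16^m)$ gates \cite{ICC} and $2m$ ancillas.

\section{Discussion}
\label{sec:discussion}

Every quantum channel can be compressed in trace norm to $O(d/\varepsilon^2)$ Kraus operators without any randomness. This is the size that explicit constructions had reached for the fully randomizing channel, and it requires no assumption on the symmetry of the channel or on the purity of its outputs.

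The random construction of \cite{LW} also approximates outputs in the sense of operator ordering, and we have not derandomized that statement. For the fully randomizing channel it asks for error $\varepsilon/d$ in operator norm. Our estimates control weighted $2$-norms of the output error, and give only $C/\sqrt n$ in operator norm for this channel. A different kind of certificate seems to be needed there.

The degree of our polynomial running time is large, and we have not tried to reduce it. It would be interesting to find a practical version of the algorithm, and to identify classes of channels given by small circuits for which compression takes time polynomial in the number of qubits. Finally, our lower bounds concern channels with $|\A|\leq|\B|$. We leave open how far deterministic polynomial-time compression can go when the input is much larger than the output.

\begin{thebibliography}{99}

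\bibitem{AkS} E.~Akbas and S.~Sra. A proof of the matrix Spencer conjecture. Preprint, 2026. (Cited from memory; no result of it is used.)

\bibitem{AS} A.~Ambainis and A.~Smith. Small pseudo-random families of matrices: derandomizing approximate quantum encryption. In \emph{Proc.\ RANDOM}, 2004.

\bibitem{Aubrun} G.~Aubrun. On almost randomizing channels with a short Kraus decomposition. \emph{Commun.\ Math.\ Phys.} 288, 2009. arXiv:0805.2900.

\bibitem{Audenaert} K.~M.~R.~Audenaert. A sharp continuity estimate for the von Neumann entropy. \emph{J.\ Phys.\ A} 40, 2007.

\bibitem{BJM} N.~Bansal, H.~Jiang and R.~Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. In \emph{Proc.\ STOC}, 2023.

\bibitem{BM} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{Proc.\ COLT}, 2016.

\bibitem{BSS} J.~Batson, D.~A.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J.\ Comput.} 41, 2012.

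\bibitem{DN} P.~A.~Dickinson and A.~Nayak. Approximate randomization of quantum states with fewer bits of key. \emph{AIP Conf.\ Proc.} 864, 2006.

\bibitem{HLSW} P.~Hayden, D.~Leung, P.~W.~Shor and A.~Winter. Randomizing quantum states: constructions and applications. \emph{Commun.\ Math.\ Phys.} 250, 2004.

\bibitem{ICC} R.~Iten, R.~Colbeck and M.~Christandl. Quantum circuits for quantum channels. \emph{Phys.\ Rev.\ A} 95, 052316, 2017.

\bibitem{ICKHC} R.~Iten, R.~Colbeck, I.~Kukuljan, J.~Home and M.~Christandl. Quantum circuits for isometries. \emph{Phys.\ Rev.\ A} 93, 032318, 2016.

\bibitem{Kathuria} T.~Kathuria. A walk from free probability to matrix discrepancy I: matrix Spencer. Preprint, 2026. (Cited from memory; no result of it is used.)

\bibitem{KK} M.~Kotowski and M.~Kotowski. Randomized simulation of quantum channels using small ancilla. arXiv:2606.08784, 2026.

\bibitem{LW} C.~Lancien and A.~Winter. Approximating quantum channels by completely positive maps with small Kraus rank. \emph{Quantum} 8, 2024. arXiv:1711.00697.

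\bibitem{LWZ} L.~C.~Lau, R.~Wang and H.~Zhou. Spectral sparsification by deterministic discrepancy walk. In \emph{Proc.\ SOSA}, 2025.

\bibitem{Lehner} F.~Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer.\ J.\ Math.} 121, 1999.

\bibitem{RR} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In \emph{Proc.\ SODA}, 2020.

\bibitem{TKRWV} K.~Temme, M.~J.~Kastoryano, M.~B.~Ruskai, M.~M.~Wolf and F.~Verstraete. The $\chi^2$-divergence and mixing times of quantum Markov processes. \emph{J.\ Math.\ Phys.} 51, 2010.

\end{thebibliography}

\end{document}
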